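\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}

\title{Locality and Rigidity for Linear Codes with Few Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how the number of weights of a linear code constrains the localities of its individual coordinates. Consider a linear code over any finite field with $s$ non-zero weights, and with minimum distance and dual distance at least $2$. Every coordinate has locality at most $2s$. We prove that a single coordinate of locality $2s$ forces the dual code to be perfect, and that a single coordinate of locality $2s-1$ forces it to be uniformly packed. The classical theorems of Delsarte and of Goethals and van Tilborg need the hypothesis at every coordinate. As an application, we list the codes of locality $2s$, and we show that two different localities $r'<r$ in the same code satisfy $r'\le s-1$ and $r\le 2s-2$. For every $s\ge2$, each of these two bounds is attained by a binary code.
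\end{abstract}

\maketitle

\section{Introduction}

When a linear code is used for distributed storage, the cost of repairing a server is measured by the locality of the corresponding coordinate, which is the least number of other coordinates that determine it~\cite{Gopalan}. This number can vary from one coordinate to another~\cite{Kadhe}. Its smallest value is $d^\perp-1$, where $d^\perp$ is the dual distance. Its largest value is the locality of the code.

To keep track of individual coordinates, Gruica, Jany and Ravagnani~\cite{GJR,GJR2} introduced the numbers $W_i^j(\mC)$, which count the codewords of weight $i$ that are non-zero in position $j$. They showed that these numbers obey a MacWilliams-type identity and derived an LP bound, which was later strengthened in~\cite{LWX,KX}. The numbers $W_i^j(\mC)$ form a matrix with one column for each coordinate and one non-zero row for each non-zero weight of the code. This suggests a question that does not seem to have been considered. If the matrix has only $s$ non-zero rows, how large can the locality of one coordinate be, and what does a large value imply for the other coordinates?

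The classical theory of codes with $s$ non-zero weights concerns the \emph{smallest} locality. This is at most $2s$. If it equals $2s$, then the dual code is perfect~\cite{Delsarte}, and if it equals $2s-1$, then the dual code is uniformly packed~\cite{GvT}. If it is at least $s$, then all localities are equal by the Assmus--Mattson Theorem~\cite{AM}, a tool used in~\cite{Tan} to compute the locality of several families of codes. These three implications require that the dual code has no words of small weight at all. They do not apply when one coordinate is expensive to repair and nothing is known about the others.

In this paper we show that one coordinate is enough. We work with linear codes whose minimum distance and dual distance are at least $2$. Our main result, Theorem~\ref{thm:main}, states that if some coordinate has locality $r\ge 2s-1$, then $d^\perp=r+1$ and all coordinates have locality $r$. In other words, excluding short parity checks through one position excludes them everywhere. The proof combines an identity of Delsarte with a count of the shortest parity checks through that position. In the case $r=2s-1$, the count rests on an inequality of Katona for intersecting families. We also prove a version of the Assmus--Mattson Theorem for two coordinates; see Theorem~\ref{thm:two}.

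We give two applications. First, the codes of locality $2s$ are precisely the simplex codes, the duals of the two perfect Golay codes, and the binary even weight codes of odd length. Second, in a code with unequal localities the largest one is at most $2s-2$ and all smaller ones are at most $s-1$. Both bounds are sharp over $\F_2$ for all $s \ge 2$, and for $s\le3$ they lead to the complete list of the sets of localities that can occur.

\section{Preliminaries}

We write $\F_q$ for the field with $q$ elements and $[n]=\{1,\dots,n\}$. A vector $x\in\F_q^n$ has support $\sigma(x)=\{l \mid x_l\ne0\}$ and weight $\omega(x)=|\sigma(x)|$. The unit vectors are $e_1,\dots,e_n$. For $S\subseteq[n]$, the \emph{restriction} of $x$ to $S$ is $x_S=\sum_{l\in S}x_le_l$. The \emph{components} of $x$ are the vectors $x_le_l$ with $l\in\sigma(x)$.

\begin{definition}
By a \emph{code} we mean a subspace $\{0\}\ne\mC<\F_q^n$ whose minimum distance $d$ and dual distance $d^\perp$ are both at least $2$. It is an \emph{$s$-weight code} if its non-zero words have exactly $s$ distinct weights.
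\end{definition}

The two distance conditions say that every coordinate can be recovered from the others, and that no coordinate is identically zero. We use the standard description of locality by parity checks; see for example~\cite[Section~3]{GJR}.

\begin{definition}
The \emph{locality of the coordinate} $j\in[n]$ is
$$r_j=\min\{\omega(y)-1 \mid y\in\mC^\perp,\ y_j\ne0\}.$$
The \emph{locality of} $\mC$ is $r(\mC)=\max_j r_j$. Note that $\min_j r_j=d^\perp-1$.
\end{definition}

Let $e=\lfloor (d^\perp-1)/2\rfloor$. Recall that $\mC^\perp$ is \emph{perfect} if its covering radius is $e$. It is \emph{uniformly packed} if its covering radius is $e+1$ and, for vectors at distance $e$ or $e+1$ from $\mC^\perp$, this distance determines how many words of $\mC^\perp$ lie at distance $e+1$. The earlier results closest to ours are the following; see also~\cite[Theorems~2.14 and~2.15]{BRZ}.

\begin{theorem}[\cite{Delsarte,GvT}]\label{thm:classical}
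Let $\mC$ be an $s$-weight code. Then $\mC^\perp$ has covering radius at most $s$, and $d^\perp\le 2s+1$. Moreover, $\mC^\perp$ is perfect if and only if $d^\perp=2s+1$, and it is uniformly packed if $d^\perp=2s$.
\end{theorem}

Fix a non-trivial additive character $\chi$ of $\F_q$. For $0\le i\le m$, the Krawtchouk polynomial $K_i^{m}\in\R[X]$ has degree $i$ and leading coefficient $(-q)^i/i!$, and it satisfies
\begin{equation}\label{eq:kraw}
\sum_{y\in\F_q^m,\ \omega(y)=i}\chi(x\cdot y)=K_i^{m}(\omega(x))\qquad\text{for all }x\in\F_q^m;
\end{equation}
see~\cite[Chapter~5]{MS}.

\begin{notation}
Let $\mC$ have dimension $k$ and a generator matrix $G$ with columns $g_1,\dots,g_n\in V=\F_q^k$. The \emph{syndrome} of $y\in\F_q^n$ is $\varphi(y)=\sum_l y_lg_l$, so that $\ker\varphi=\mC^\perp$. We let $M_i(v)$ be the number of vectors of weight $i$ with syndrome $v$.
\end{notation}

We will need two known lemmas, which we prove for completeness. The first is due to Delsarte~\cite{Delsarte}.

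\begin{lemma}\label{lem:delsarte}
Let $\mC$ be an $s$-weight code. There are real numbers $b_0,\dots,b_s$ and $\Lambda$, with $b_s=1$ and $\Lambda>0$, such that
$$\sum_{i=0}^s b_iM_i(v)=\Lambda\qquad\text{for all }v\in V.$$
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_s$ be the non-zero weights, and expand
$$\alpha(X)=\frac{q^s}{s!}\prod_{i=1}^s(w_i-X)=\sum_{i=0}^sb_iK_i^n(X).$$
The leading coefficients give $b_s=1$. By~\eqref{eq:kraw} and the orthogonality of characters,
$$\sum_{i=0}^sb_iM_i(v)=q^{-k}\sum_{a\in\F_q^k}\chi(-a\cdot v)\,\alpha(\omega(aG))=q^{-k}\alpha(0)>0.\qedhere$$
\end{proof}

The second lemma follows from Katona's intersecting shadow theorem~\cite{Katona64}. The proof below uses his cycle method~\cite{Katona72}.

\begin{lemma}\label{lem:katona}
Let $t\ge1$ and let $\mF$ be a family of subsets of a set of size $2t+2$. Suppose that $\mF$ is closed under taking supersets and that any two of its members intersect. If $f_i$ denotes the number of members of size $i$, then $tf_{t+1}\ge(t+2)f_t$.
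\end{lemma}

\begin{proof}
Arrange the points on a circle. Let $m$ and $m'$ be the numbers of arcs with $t$ and $t+1$ points that belong to $\mF$, and suppose $m\ge1$. Fix one of these $m$ arcs. The other arcs with $t$ points that meet it form $t-1$ pairs of disjoint arcs, so $m\le t$. If $A$ is the set of starting points of the $m$ arcs, then the arcs with $t+1$ points starting in $A\cup(A-1)$ belong to $\mF$. As $A$ is a non-empty proper subset of the circle, $m'\ge m+1$. Hence $tm'\ge(t+1)m$, which also holds for $m=0$. Averaging over all arrangements gives
$$tf_{t+1}\Big/\binom{2t+2}{t+1}\ \ge\ (t+1)f_t\Big/\binom{2t+2}{t}.$$
The claim follows, since $\binom{2t+2}{t+1}=\frac{t+2}{t+1}\binom{2t+2}{t}$.
\end{proof}

\section{Locality and the Refined Weight Distribution}\label{sec:columns}

In this section we relate the locality of a coordinate to the weights of the codewords that pass through it. The main point is a comparison between two coordinates, which will be used in Sections~\ref{sec:rigid} and~\ref{sec:appl}.

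\begin{notation}
Let $W_i(\mC)$ be the number of words of weight $i$ in $\mC$. As in~\cite{GJR}, let $W_i^j(\mC)$ be the number of these words that have $j$ in their support. We call $(W_i^j(\mC))_{0\le i\le n}$ the \emph{$j$th column} of the refined weight distribution. For $f\in\R[X]$, put
$$T_j(f)=(q-1)\sum_{i=0}^n\big(W_i(\mC)-W_i^j(\mC)\big)f(i)-\sum_{i=0}^nW_i^j(\mC)f(i-1).$$
\end{notation}

The next lemma expresses the duality of~\cite[Section~3]{GJR} in terms of moments.

\begin{lemma}\label{lem:moments}
The locality $r_j$ is the least degree of a polynomial $f$ with $T_j(f)\ne0$.
\end{lemma}

\begin{proof}
Let $0\le i\le n-1$ and $x\in\mC$. Sum $\chi(x\cdot y)$ over all $y$ of weight $i+1$ with $y_j\ne0$. By~\eqref{eq:kraw}, the result is $(q-1)K_i^{n-1}(\omega(x))$ if $x_j=0$, and $-K_i^{n-1}(\omega(x)-1)$ otherwise. Summing over $x\in\mC$, we get
$$T_j(K_i^{n-1})=|\mC|\cdot W_{i+1}^j(\mC^\perp).$$
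The right-hand side is zero for $i<r_j$ and non-zero for $i=r_j$. The lemma follows because $T_j$ is linear and $\deg K_i^{n-1}=i$.
\end{proof}

Squaring an annihilator polynomial, as is customary in Delsarte's theory, now bounds the locality.

\begin{proposition}\label{prop:column}
Let $\mC$ be a code and $j\in[n]$. Let $s_j$ and $\bar s_j$ be the numbers of distinct non-zero weights among the words $x\in\mC$ with $x_j\ne0$ and with $x_j=0$, respectively. Then
$$r_j\le\min\{2s_j,\ 2\bar s_j+1\}.$$
In particular, an $s$-weight code has locality at most $2s$.
\end{proposition}

\begin{proof}
Let $p=\prod(X-i+1)$, where $i$ runs over the $s_j$ indices with $W_i^j(\mC)\ne0$. These indices are at least $2$, so $T_j(p^2)\ge(q-1)p(0)^2>0$. By Lemma~\ref{lem:moments}, $r_j\le2s_j$.

Next let $\bar p=\prod(X-i)$, where $i$ runs over the $\bar s_j$ non-zero weights of words vanishing at $j$. If $\bar p(i-1)=0$ whenever $W_i^j(\mC)\ne0$, then $T_j(\bar p)=(q-1)\bar p(0)\ne0$. Otherwise $T_j(X\bar p^{\,2})<0$. In both cases $r_j\le2\bar s_j+1$.
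\end{proof}

\begin{remark}
The inequality $r_j\le2s$ should be regarded as folklore, since $r_j\le2\rho$ for the covering radius $\rho\le s$ of $\mC^\perp$. Indeed, suppose that a shortest expression of $g_j$ by the other columns has more than $2\rho$ terms. Rewrite the sum of $\rho+1$ of these terms using at most $\rho$ columns. Whether or not $g_j$ is among those columns, a shorter expression of $g_j$ results. Our concern is what happens at and just below equality.
\end{remark}

\begin{theorem}\label{thm:two}
Let $\mC$ be a code and $j,l\in[n]$. If the $j$th and $l$th columns of the refined weight distribution are equal, then $r_j=r_l$. Otherwise they differ in more than $\min\{r_j,r_l\}$ entries. In particular, in an $s$-weight code all coordinates of locality at least $s$ have the same column and the same locality.
\end{theorem}

\begin{proof}
Equal columns give $T_j=T_l$, hence $r_j=r_l$ by Lemma~\ref{lem:moments}. In general, let $m=\min\{r_j,r_l\}$ and $\nu_i=W_i^l(\mC)-W_i^j(\mC)$. For every $f$ of degree less than $m$ we have
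$$0=T_j(f)-T_l(f)=\sum_{i=0}^n\nu_i\,\big((q-1)f(i)+f(i-1)\big).$$
The linear map $f\mapsto(q-1)f(X)+f(X-1)$ preserves degrees, so it permutes the polynomials of degree less than $m$. Thus $\sum_i\nu_iF(i)=0$ whenever $\deg F<m$. If $\nu$ had between $1$ and $m$ non-zero entries, we could choose $F$ to vanish at all but exactly one of their positions, a contradiction. The last claim holds because $\nu$ has at most $s$ non-zero entries.
\end{proof}

When $d^\perp\ge s+1$, Theorem~\ref{thm:two} applies to all pairs of coordinates and gives the consequence of the Assmus--Mattson Theorem mentioned in the introduction. The theorem itself assumes nothing about the other $n-2$ coordinates.

\section{A Rigidity Theorem for Coordinates of Large Locality}\label{sec:rigid}

Theorem~\ref{thm:two} leaves open whether a coordinate of very large locality can coexist with coordinates of small locality. In this section we rule this out for localities $2s-1$ and $2s$. The plan is to find one syndrome that has a unique shortest representation, of weight $s-1$, and then to spread this uniqueness to all vectors of that weight.

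Until Theorem~\ref{thm:main} we fix an $s$-weight code $\mC$ with $s\ge2$, and a coordinate $j$ with $r:=r_j\ge2s-1$.

\begin{notation}
Put $t=s-1$, $g=g_j$ and $b=b_{s-1}$, where $b_{s-1}$ and $\Lambda$ come from Lemma~\ref{lem:delsarte}. Let $U=\{y\in\F_q^n\mid y_j=0\}$. For $v\in V$, let $N_i(v)$ be the number of $y\in U$ with weight $i$ and syndrome $v$, and define
$$\|v\|=\min\{i\mid N_i(v)>0\},\qquad V_i=\{v\in V\mid \|v\|=i\}.$$
A vector $y\in U$ is a \emph{leader} (of $\varphi(y)$) if $\omega(y)=\|\varphi(y)\|$. Finally, let
$$D(v)=\{h\in U\mid \omega(h)=1,\ \|v-\varphi(h)\|=\|v\|-1\},\qquad c(v)=|D(v)|.$$
\end{notation}

The columns other than the $j$th span $V$, so $\|v\|$ is finite. It satisfies the triangle inequality and is invariant under non-zero scalars, and $\|g\|=r$. Every restriction of a leader is a leader, since otherwise we could replace that part by a lighter vector with the same syndrome.

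\begin{lemma}\label{lem:leaders}
Let $v\in V_i$ with $i\ge1$. Then $D(v)$ is the set of all components of leaders of $v$, and
$$iN_i(v)=\sum_{h\in D(v)}N_{i-1}(v-\varphi(h)).$$
Moreover $c(v)\ge i$, with equality if and only if $v$ has a unique leader.
\end{lemma}

\begin{proof}
If $h$ is a component of a leader $y$ of $v$, then $y-h$ is a leader of $v-\varphi(h)$, and $h\in D(v)$. Conversely, let $h\in D(v)$ and let $z$ be a leader of $v-\varphi(h)$. Then $z+h$ has syndrome $v$, so its weight is at least $i$. Hence it is a leader having $h$ as a component. This bijection proves the first two claims. The last one holds because a leader of $v$ has $i$ components and is their sum.
\end{proof}

The multiples of $g$ are far from each other, so only a few terms of Delsarte's identity survive near them.

\begin{lemma}\label{lem:equations}
We have
\begin{align}
N_{i+1}(v)+bN_i(v)&=\Lambda &&\text{for } v\in V_i,\ i\in\{t-1,t\},\label{eq:E1}\\
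N_t(u)+N_{t+1}(g-u)&=\Lambda &&\text{for } u\in V_t.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
Sorting vectors by their $j$th entry gives
\begin{equation}\label{eq:split}
M_m(x)=N_m(x)+\sum_{\lambda\in\F_q^*}N_{m-1}(x-\lambda g)\qquad\text{for all }x\in V,
\end{equation}
where $N_{-1}=0$. Let $m\le s$. If $u\in V_t$, then $\|u+\mu g\|\ge r-t\ge s$ for all $\mu\ne0$. Therefore
$$M_m(u)=N_m(u),\qquad M_m(g-u)=N_m(g-u)+N_{m-1}(u),$$
and the second quantity is zero for $m<s$. Lemma~\ref{lem:delsarte} at $u$ and at $g-u$ gives~\eqref{eq:E1} for $i=t$ and~\eqref{eq:E2}. If $v\in V_{t-1}$, then $\|v+\mu g\|\ge s+1$ for all $\mu\ne0$, so $M_m(v+g)=N_{m-1}(v)$. Lemma~\ref{lem:delsarte} at $v+g$ gives~\eqref{eq:E1} for $i=t-1$.
\end{proof}

We now look for a unique leader, starting with the easier case.

\begin{lemma}\label{lem:even}
If $r=2s$, then some $u\in V_t$ has a unique leader.
\end{lemma}

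\begin{proof}
For $u\in V_t$ we have $\|g-u\|\ge t+2$, so $N_t(u)=\Lambda$ by~\eqref{eq:E2}. Restrict a leader of $g$ to $s$ coordinates of its support, and let $x\in V_s$ be the resulting syndrome. Then $\|x-\lambda g\|\ge s$ for all $\lambda\ne0$, so~\eqref{eq:split} and Lemma~\ref{lem:delsarte} give $N_s(x)=\Lambda$. By Lemma~\ref{lem:leaders}, $s\Lambda=c(x)\Lambda$. Hence $x$ has a unique leader and $\Lambda=1$. Thus every element of the non-empty set $V_t$ has a unique leader.
\end{proof}

The next lemma is the main step of the paper. We do not know the sign of $b$, so we take a combination of the equations~\eqref{eq:E1} in which $b$ cancels. The coefficients needed for this turn out to be exactly those of Lemma~\ref{lem:katona}.

\begin{lemma}\label{lem:odd}
If $r=2s-1$, then some $u\in V_t$ has a unique leader.
\end{lemma}

\begin{proof}
Here $r=2t+1$. For $i\in\{t-1,t\}$ and $v\in V_i$, write $N^*(v)=N_{r-i}(g-v)$, and put
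$$P_i=\sum_{v\in V_i}N^*(v)N_{i+1}(v),\qquad Q_i=\sum_{v\in V_i}N^*(v)N_i(v),\qquad R_i=\sum_{v\in V_i}N^*(v).$$
For any pair of numbers $F_{t-1},F_t$, let $\Delta F=tF_t-(t+2)F_{t-1}$. By~\eqref{eq:E1},
\begin{equation}\label{eq:delta}
\Delta P+b\,\Delta Q=\Lambda\,\Delta R.
\end{equation}
We treat the three terms separately. All vectors of length $n$ below belong to $U$.

\smallskip
\emph{Step 1: the term $\Delta Q$.} The number $Q_i$ counts the pairs $(z,z')$ of weights $i$ and $r-i$ with $\varphi(z+z')=g$; the condition $\varphi(z)\in V_i$ is automatic, as $\|g\|=r$. Such a pair is a splitting of a leader of $g$ into two vectors with disjoint supports. Hence $Q_i=\binom{r}{i}N_r(g)$. Since $t\binom{2t+1}{t}=(t+2)\binom{2t+1}{t-1}$, we get
\begin{equation}\label{eq:Q}
\Delta Q=0.
\end{equation}

\emph{Step 2: the term $\Delta R$.} There are $(t+2)R_{t-1}$ pairs $(z,h)$ such that $\omega(z)=t+2$, $g-\varphi(z)\in V_{t-1}$, and $h$ is a component of $z$. For such a pair, let $z'=z-h$ and $u=g-\varphi(z')$. Then $r-(t+1)\le\|u\|\le(t-1)+1$, so $u\in V_t$ and $h\in D(u)$.

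Conversely, take $u\in V_t$, $h\in D(u)$, and $z'$ of weight $t+1$ with syndrome $g-u$. Then $z=z'+h$ satisfies $g-\varphi(z)\in V_{t-1}$. Its weight is therefore at least $r-(t-1)=t+2$, so it equals $t+2$ and $h$ is a component of $z$. It follows that $(t+2)R_{t-1}=\sum_{u\in V_t}N^*(u)c(u)$, that is,
\begin{equation}\label{eq:R}
\Delta R=-\sum_{u\in V_t}N^*(u)\,(c(u)-t).
\end{equation}

\emph{Step 3: the term $\Delta P$.} Consider the pairs $(z,z')$ of weights $i+1$ and $r-i$ with $\varphi(z+z')=g$. They all satisfy $\|\varphi(z)\|\ge i$, so $P_i$ counts those in which $z$ is not a leader. The vector $y=z+z'$ has weight at least $r$. Hence the supports of $z$ and $z'$ are disjoint, or they share exactly one coordinate, at which $y$ is non-zero. Write $P_i=P_i'+P_i''$ according to these two cases.

In the first case, $y$ has weight $2t+2$ and syndrome $g$. For each such $y$, let
$$\mF(y)=\{S\subseteq\sigma(y)\mid y_S\text{ is not a leader}\}.$$
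This family is closed under taking supersets. Any two of its members intersect, because shortening $y$ on two disjoint sets would give $\|g\|\le2t$. The number $P_i'$ is the sum over $y$ of the number of members of $\mF(y)$ of size $i+1$. So Lemma~\ref{lem:katona} gives $\Delta P'\ge0$.

The second case occurs only for $q>2$. Its pairs correspond bijectively to the tuples $(y,l,\mu,S)$ in which $y$ is a leader of $g$,
$$l\in\sigma(y),\qquad \mu\in\F_q\setminus\{0,y_l\},\qquad S\subseteq\sigma(y)\setminus\{l\},\qquad |S|=i,$$
and $z=y_S+\mu e_l$ is not a leader. For fixed $(y,l,\mu)$, the last condition is preserved when $S$ is enlarged within the $2t$-element set $\sigma(y)\setminus\{l\}$. A set of size $t-1$ can be enlarged by one element in $t+1$ ways, and a set of size $t$ arises in at most $t$ ways. Hence $tP_t''\ge(t+1)P_{t-1}''$, which means that $\Delta P''\ge-P_{t-1}''$.

To bound $P''_{t-1}$, send a tuple with $|S|=t-1$ to the triple
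$$\big(y_{S\cup\{l\}},\ \ y-y_{S\cup\{l\}},\ \ h\big),\qquad h=(y_l-\mu)e_l.$$
This map is injective. The first vector is a leader of some $u\in V_t$, and the second is one of the vectors counted by $N^*(u)$. Since $u-\varphi(h)$ is the syndrome of $y_S+\mu e_l$, which has weight $t$ and is not a leader, we have $h\in D(u)$. Since $\mu\ne0$, the vector $h$ is not among the $t$ components of the first vector, all of which lie in $D(u)$. This leaves at most $c(u)-t$ choices for $h$. Altogether,
\begin{equation}\label{eq:P}
\Delta P\ \ge\ -P''_{t-1}\ \ge\ -\sum_{u\in V_t}N_t(u)N^*(u)\,(c(u)-t).
\end{equation}

\emph{Step 4: conclusion.} Substitute \eqref{eq:Q}, \eqref{eq:R} and \eqref{eq:P} into \eqref{eq:delta}. By~\eqref{eq:E2} we have $\Lambda-N_t(u)=N^*(u)$ on $V_t$, so we obtain
$$\sum_{u\in V_t}N^*(u)^2\,(c(u)-t)\le0.$$
All terms are non-negative by Lemma~\ref{lem:leaders}, so they all vanish. Restricting a leader of $g$ to $t$ coordinates of its support gives a syndrome $u\in V_t$ with $N^*(u)>0$. Then $c(u)=t$, and $u$ has a unique leader.
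\end{proof}

It remains to pass from one syndrome to the whole code.

\begin{lemma}\label{lem:spread}
If some $u\in V_t$ has a unique leader, then $d^\perp\ge2s$.
\end{lemma}

\begin{proof}
We first show that $b=\Lambda$. Let $y$ be the leader of $u$, let $h$ be a component of $y$, and let $v=u-\varphi(h)\in V_{t-1}$. Adding $h$ to a leader of $v$ gives a leader of $u$, so $v$ also has a unique leader. By~\eqref{eq:E1},
$$N_{t+1}(u)=\Lambda-b=N_t(v).$$
Let $z$ be a vector counted by $N_t(v)$. Then $z+h$ has syndrome $u$, and it differs from $y$ because $\omega(y-h)=t-1$. So it has weight $t+1$, and $h$ is one of its components. The map $z\mapsto z+h$ is injective and $N_t(v)=N_{t+1}(u)$. Hence \emph{every} vector counted by $N_{t+1}(u)$ has $h$ as a component. This holds for all components $h$ of $y$, so such a vector has the form $y+h'$ with $\omega(h')=1$ and $\varphi(h')=0$. This is impossible, as $d^\perp\ge2$. Therefore $N_{t+1}(u)=0$ and $b=\Lambda$.

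For every $u'\in V_t$, equation~\eqref{eq:E1} now reads $N_{t+1}(u')+\Lambda N_t(u')=\Lambda$. Since $\Lambda>0$, we get $N_t(u')=1$ and $N_{t+1}(u')=0$. Equivalently,
\begin{equation}\label{eq:isolated}
\begin{gathered}
\text{a leader of weight $t$ is the only vector in $U$}\\
\text{that has its syndrome and has weight at most $t+1$.}
\end{gathered}
\end{equation}

We claim that every vector of weight $t$ in $U$ is a leader. Let $y$ be any leader of weight $t$, and let $y'=y-h+h'\in U$ have weight $t$, where $h$ and $h'$ have weight one. If $z\in U$ had weight at most $t-1$ and $\varphi(z)=\varphi(y')$, then $z+h-h'=y$ by~\eqref{eq:isolated}. This gives $z=y'$, which is absurd. So $y'$ is a leader. Any vector of weight $t$ in $U$ can be reached from any other by exchanging one component at a time, and the claim follows.

Finally, suppose that $x\in\mC^\perp$ is non-zero and has weight at most $2s-1=2t+1$. Since $r\ge2s-1$, we have $x\in U$. Choose $y\in U$ of weight $t$ which is a restriction of $x$ if $\omega(x)\ge t$, and which has $x$ as a restriction otherwise. This is possible because $n-1\ge r\ge t$. Then $y-x\ne y$ has the same syndrome as $y$ and weight at most $t+1$, contradicting~\eqref{eq:isolated}.
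\end{proof}

We can now prove the main result.

\begin{theorem}[Rigidity]\label{thm:main}
Let $\mC\le\F_q^n$ be a linear code with $s$ non-zero weights and $d,d^\perp\ge2$. Suppose that some coordinate has locality $r\ge2s-1$. Then all coordinates have locality $r$, and $d^\perp=r+1$. Moreover, one of the following holds:
\begin{enumerate}
\item $r=2s$ and $\mC^\perp$ is perfect;
\item $r=2s-1$ and $\mC^\perp$ is uniformly packed.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:column}, $r\in\{2s-1,2s\}$. We have $d^\perp\ge2s$: this holds by assumption if $s=1$, and by Lemmas~\ref{lem:even}, \ref{lem:odd} and~\ref{lem:spread} if $s\ge2$. So every coordinate has locality at least $2s-1\ge s$. By Theorem~\ref{thm:two}, all localities equal $r$. Hence $d^\perp=r+1$, and Theorem~\ref{thm:classical} gives the two cases.
\end{proof}

\begin{remark}\label{rem:limits}
Three natural variants of Theorem~\ref{thm:main} are false.
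\begin{enumerate}
\item We cannot replace $s$ by the covering radius of $\mC^\perp$. Repeat one coordinate of a simplex code of dimension at least $2$. The dual has covering radius $1$, but the localities $1$ and $2$ both occur.

\item We cannot replace $s$ by the number $s_j$ of Proposition~\ref{prop:column}. Let $m\ge2$. For each set $A$ of vertices of the complete graph on $4m$ vertices, take the binary incidence vector of the edges leaving $A$, and append $|A|\bmod2$ as a coordinate $j$. In the resulting code $s_j=m$. A parity check through $j$ is given by a subgraph in which every vertex has odd degree, so $r_j=2m$. All other coordinates have locality $2$, because of the triangles.

\item We cannot drop linearity and count distances instead of weights. The set $\{e_1,\dots,e_n\}\subseteq\F_2^n$ has a single non-zero distance, yet recovering a coordinate requires all the other $n-1$.
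\end{enumerate}
\end{remark}

\section{Applications}\label{sec:appl}

We now draw two consequences of the previous sections. Both involve the binary even weight code $\mE_m$ of length $m\ge2$. A direct sum $\mE_{m_1}\oplus\dots\oplus\mE_{m_p}$ has exactly $\sum_i\lfloor m_i/2\rfloor$ non-zero weights, and the coordinates of its $i$th summand have locality $m_i-1$.

\subsection{Codes of Largest Locality}

Theorem~\ref{thm:main} makes two classification results available for the study of locality; both are surveyed in~\cite[Section~2.1]{BRZ}. A non-zero linear perfect code of minimum distance at least $3$ is equivalent to a Hamming code, a Golay code, or a binary repetition code of odd length~\cite{Tiet,ZL,MS}. A uniformly packed code over $\F_q$ with more than two words corrects at most three errors~\cite{vT}.

\begin{corollary}\label{cor:largest}
Let $\mC$ be an $s$-weight code.
\begin{enumerate}
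\item We have $r(\mC)=2s$ if and only if $\mC$ is equivalent to a simplex code of dimension at least $2$ $(s=1)$, the dual of the ternary Golay code $(s=2)$, the dual of the binary Golay code $(s=3)$, or $\mE_{2s+1}$.
\item If $s\ge5$ and $\mC$ is neither $\mE_{2s}$ nor $\mE_{2s+1}$, then $r(\mC)\le2s-2$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $r(\mC)=2s$, then $\mC^\perp$ is perfect by Theorem~\ref{thm:main}. Conversely, if $\mC^\perp$ is perfect, then $d^\perp=2s+1$ by Theorem~\ref{thm:classical}, and $r(\mC)=2s$ by Proposition~\ref{prop:column}. This proves~(1). If $s\ge5$ and $r(\mC)=2s-1$, then $\mC^\perp$ is uniformly packed and corrects $s-1\ge4$ errors. So it has two words. Since $d\ge2$, it is the binary repetition code of length $2s$. Together with~(1), this proves~(2).
\end{proof}

For example, the largest locality of a two-weight code is $4$ for $q\le3$, and it is $3$ for $q\ge4$, where it is attained by the $[q^2+1,4]$ ovoid codes. The largest locality of a ternary three-weight code is $5$, attained by the extended ternary Golay code.

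\subsection{Codes with Unequal Localities}

Our second application bounds the localities of a code in which they are not all the same.

\begin{corollary}\label{cor:unequal}
Let $\mC$ be an $s$-weight code having two coordinates with $r_l<r_j$. Then
$$r_l\le s-1\qquad\text{and}\qquad r_j\le2s-2.$$
For every $s\ge2$, each of the two bounds is attained by a binary code.
\end{corollary}

\begin{proof}
The bounds follow from Theorems~\ref{thm:two} and~\ref{thm:main}, respectively. The codes $\mE_s\oplus\mE_{s+1}$ and $\mE_2\oplus\mE_{2s-1}$ both have $s$ non-zero weights. The first has localities $s-1$ and $s$, and the second has localities $1$ and $2s-2$.
\end{proof}

In particular, the threshold $2s-1$ in Theorem~\ref{thm:main} cannot be lowered over $\F_2$ for any $s\ge2$. For $s=2$ it cannot be lowered over any field, by the first example in Remark~\ref{rem:limits}. For at most three weights, we have found all the restrictions.

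\begin{corollary}\label{cor:sets}
Let $s\le3$ and let $L$ be a non-empty set of positive integers. There is an $s$-weight code over some finite field with $\{r_1,\dots,r_n\}=L$ if and only if $L=\{2s-1\}$, or $L=\{2s\}$, or $L\subseteq[2s-2]$ and $L$ has at most one element larger than $s-1$. All these sets occur over $\F_2$.
\end{corollary}

\begin{proof}
The condition is necessary by Proposition~\ref{prop:column} and Corollary~\ref{cor:unequal}. For $s=1$, the two admissible sets are realized by $\mE_2$ and $\mE_3$. For $s=2$, the five admissible sets are realized by $\mE_2\oplus\mE_2$, $\mE_3\oplus\mE_3$, $\mE_2\oplus\mE_3$, $\mE_4$ and $\mE_5$.

The thirteen admissible sets for $s=3$ appear in Table~\ref{tab:three}, where four entries need an explanation. The $[7,4]$ Hamming code has weights $3,4,7$ and $d^\perp=4$. The dual of the $[31,21,5]$ BCH code has weights $12,16,20$; see~\cite[Chapter~15]{MS}. Both codes are cyclic, so all their localities equal $d^\perp-1$. For $m\in\{3,4\}$, let
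$$\mathcal T_m=\{(a,a,x,y)\mid a\in\F_2,\ x\in\F_2^2,\ y\in\F_2^m,\ \omega(x)\equiv\omega(y)\equiv a \bmod 2\}.$$
Its non-zero weights are $2,4,6$. The supports of its dual words are the unions of an even number of the four blocks, which have sizes $1,1,2,m$. Hence its localities are $1$, $2$ and $m$.
\end{proof}

\begin{table}[h!]
\caption{The possible sets of localities of a three-weight code}
\label{tab:three}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c||c|c|}
\hline
$L$ & binary example & $L$ & binary example\\
\hline\hline
$\{1\}$ & $\mE_2\oplus\mE_2\oplus\mE_2$ & $\{1,3\}$ & $\mE_2\oplus\mE_4$\\ \hline
$\{2\}$ & $\mE_3\oplus\mE_3\oplus\mE_3$ & $\{2,3\}$ & $\mE_3\oplus\mE_4$\\ \hline
$\{3\}$ & $[7,4]$ Hamming & $\{1,4\}$ & $\mE_2\oplus\mE_5$\\ \hline
$\{4\}$ & $[31,10]$ dual BCH & $\{2,4\}$ & $\mE_3\oplus\mE_5$\\ \hline
$\{5\}$ & $\mE_6$ & $\{1,2,3\}$ & $\mathcal T_3$\\ \hline
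$\{6\}$ & $\mE_7$ & $\{1,2,4\}$ & $\mathcal T_4$\\ \hline
$\{1,2\}$ & $\mE_2\oplus\mE_2\oplus\mE_3$ & & \\ \hline
\end{tabular}
\end{table}

\section{Discussion and Future Work}

We have shown that in a linear $s$-weight code, the two largest possible values of the locality occur at all coordinates or at none. As a result, the duals of perfect codes can be recognized from the number of weights and the repair cost of a single symbol.

We leave two questions open. The first is whether two different localities in an $s$-weight code always satisfy $r_l+r_j\le2s$. Corollary~\ref{cor:unequal} gives $r_l+r_j\le3s-3$, which settles the case $s\le3$, and the sum equals $2s$ for $\mE_{a+1}\oplus\mE_{a'+1}$ with $a<a'$ even. The second concerns the field size. Our extremal examples for large $s$ are all binary, and for $q\ge3$ we do not know how close to $2s$ the locality can be as $s$ grows.

\end{document}
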